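\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{\bf A necessary and sufficient LMI of a priori known order for single-input reduced-order Smith predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies a linear plant with a single input, delayed by a constant $D$, in feedback with a finite-dimensional Smith predictor. Toledo-Zucco, Gouaisbaut and Chapput gave a sufficient stability condition for this loop: a linear matrix inequality (LMI) built on $l$ Legendre polynomials. We modulate the polynomials at explicit frequencies and relax the positivity constraint. The LMI then becomes necessary and sufficient for exponential stability, at an order that does not depend on the stability margin. Let $m$ be the number of plant and controller states, and let $\rho$ bound the size of the loop matrices. With a suitable weight in the Lyapunov functional, the order is at most $14m^2k$, where $k$ is the least positive integer with $mk^{2k}\ge\rho D$. For each $m\ge4$ and large $\rho D$, the resulting growth $m^2\ln(\rho D)/\ln\ln(\rho D)$ is optimal for this type of LMI up to an absolute constant, in the worst case over single-input loops. With Legendre polynomials, no margin-independent order exists, even for a scalar plant. We also prove that the finite element predictor is stabilizing on all sufficiently fine meshes, provided its gain stabilizes the delay-free plant.
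\end{abstract}

\section{INTRODUCTION}

Input delays arise whenever matter or data has to travel from a controller to a plant, and prediction is the classical way to compensate them. The idea goes back to Smith \cite{Smith}. Its state space form was obtained by finite spectrum assignment \cite{MO} and later by backstepping \cite{KS}. The resulting law contains an integral of past inputs, whose approximation may destroy stability \cite{VA}. Safe approximations are proposed in \cite{Mirkin,MM}, and sufficient conditions for approximated backstepping laws are given in \cite{AMD}. The recent Galerkin design \cite{AS} treats nonlinear plants, with guarantees for the reduced model only.

In \cite{TGC}, the integral is implemented by a finite element model of the transport equation. The main theorem of that article states that the true closed loop is asymptotically stable if an LMI of the Bessel--Legendre hierarchy \cite{SG} is feasible at some order $l$. When the solver fails, this theorem does not tell whether the controller is at fault or $l$ is too small.

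The closest converse result is due to Bajodek, Seuret and Gouaisbaut \cite{BSG}. They prove, for any number of delayed channels, that a stable system with one delay satisfies the Legendre LMI from some order on. Their estimate of this order involves an exponential of the delay times the size of the matrices. It also involves the delay Lyapunov matrix, which blows up at the stability boundary. The sizes of the finite positivity tests in \cite{GEM,BGS,Alek} depend on that matrix as well. Crossing-frequency methods \cite{CD,WM} decide stability without this drawback, but they do not produce a Lyapunov functional.

In this article, we use the crossing polynomial of \cite{CD,WM} to select the projection basis. For one delayed channel, this replaces the hierarchy by a single exact LMI. Its order is independent of the stability margin and can be taken sublogarithmic in the delay and the gains. The form of the LMI is known: bases closed under differentiation and weighted Bessel inequalities are used in \cite{FN}, and the relaxed positivity constraint follows \cite{SG}. The contribution is the choice of the basis, the proof that it makes the test exact, and a matching lower bound on the order.

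Section \ref{S2} formulates the problem and summarizes the results. Section \ref{S3} constructs the basis, and Section \ref{S4} contains the stability theorems. Examples and conclusions follow in Sections \ref{S5} and \ref{S6}.

\subsection*{Notation}
The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $L^2(0,D)$ norm of a function, and $\adj$ denotes the adjugate. Once a frequency $\omega$ is fixed, $|p|$ stands for $|p(i\omega)|$, and similarly for $q$ and $\chi$.

\section{PROBLEM FORMULATION}\label{S2}

\subsection{System in open loop}
The plant is $\dot X(t)=AX(t)+BU(t-D)$, with $X(t)\in\R^n$, $U(t)\in\R$ and $D>0$. The delay line has the state $u(\zeta,t)=U(t+\zeta-D)$, $\zeta\in[0,D]$.

\subsection{System in closed loop}
Let $K$ be such that $A+BK$ is Hurwitz. Let $\phi(\zeta)\in\R^N$, $N\ge2$, collect the piecewise linear hat functions of the uniform mesh of step $h=D/(N-1)$. The controller of \cite{TGC} is
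\begin{equation}\label{ctrl}
E_d\dot{\hat u}_d=A_d\hat u_d+B_dU,\qquad U=K_1\hat u_d+K_2X,
\end{equation}
where $B_d=\phi(D)$, $K_2=Ke^{AD}$ and
\[
E_d=\int_0^D\phi\phi^\top d\zeta,\quad
A_d=-\int_0^D\phi'\phi^\top d\zeta-\phi(0)\phi(0)^\top,\quad
K_1=\int_0^DKe^{A(D-\zeta)}B\phi^\top d\zeta .
\]
With $x=(X,\hat u_d)\in\R^m$ and $m=n+N$, the closed loop reads
\begin{equation}\label{cl}
\dot x=A_cx+B_cy,\qquad \partial_tu=\partial_\zeta u,\qquad y=u(0,t),\qquad u(D,t)=U=C_cx,
\end{equation}
\[
A_c=\begin{bmatrix}A&0\\E_d^{-1}B_dK_2&E_d^{-1}(A_d+B_dK_1)\end{bmatrix},\quad
B_c=\begin{bmatrix}B\\0\end{bmatrix},\quad C_c=\begin{bmatrix}K_2&K_1\end{bmatrix}.
\]
Theorems \ref{T1} and \ref{T2} do not use this structure. They concern \eqref{cl} with arbitrary $A_c\in\R^{m\times m}$ and $B_c,C_c^\top\in\R^m$. We set
\[
\rho=\|A_c\|+\|B_c\|\|C_c\|,\qquad p(s)=\det(sI-A_c),\qquad q(s)=C_c\adj(sI-A_c)B_c,
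\]
\[
\chi(s)=\det(sI-A_c-e^{-sD}B_cC_c)=p(s)-q(s)e^{-sD}.
\]
We call \eqref{cl} \emph{stable} if it is exponentially stable in $\R^m\times L^2(0,D)$. This is equivalent to asymptotic stability, and to $\chi$ having no zero in $\re s\ge0$. Moreover, the zeros of $\chi$ in any right half-plane are finite in number, locally uniformly bounded, and continuous in the coefficients \cite{HVL}.

\subsection{Problem statement}
We look for one LMI, written directly from $(A_c,B_c,C_c,D)$, that is feasible if and only if \eqref{cl} is stable. Its size should be bounded in terms of $m$ and $\rho D$ only, and should grow as slowly as possible.

\subsection{Main results}
\begin{itemize}
\item Theorem \ref{T1} gives two such LMIs. One has order $\max\{2m,\lceil3\rho D\rceil+2\}$. The other has order at most $14m^2k$, where $mk^{2k}\ge\rho D$.
\item Theorem \ref{T2} shows that, for $m\ge4$ and large $\rho D$, no other admissible basis or affine weight improves the second order by more than an absolute factor on the whole class \eqref{cl}.
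\item Theorem \ref{T3} shows that, for the controller \eqref{ctrl}, these LMIs are feasible for all large $N$.
\end{itemize}

\section{Construction of the projection basis}\label{S3}

\subsection{Admissible bases}
A function $L:[0,D]\to\R^l$ is an \emph{admissible basis of order $l$} if its entries are linearly independent and $L'=\frac1DML$ for a constant matrix $M$. The complex span of its entries is denoted by $\F$. The first $l$ Legendre polynomials form such a basis. Given $\theta>0$, the slope of the weight $1+\theta\zeta$, define
\[
\kappa=\sqrt{1+\theta D},\quad Q=D\Big(\int_0^DLL^\top d\zeta\Big)^{-1},\quad
W=\Big(\int_0^D\frac{LL^\top}{1+\theta\zeta}d\zeta\Big)^{-1},\quad |\Omega|_Q^2=\tfrac1D\Omega^*Q\Omega .
\]
For $\Omega=\int_0^DLu\,d\zeta$, orthogonal projection gives the Bessel inequalities
\begin{equation}\label{bessel}
|\Omega|_Q^2\le\|u\|^2,\qquad \Omega^*W\Omega\le\int_0^D(1+\theta\zeta)|u|^2d\zeta .
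\end{equation}
Equality holds exactly when $u\in\F$ and when $(1+\theta\zeta)u\in\F$, respectively. By the Cauchy--Schwarz inequality, every $\Omega\in\mathbb C^l$ satisfies
\begin{equation}\label{dual}
|\Omega|_Q=\max\{|\beta^\top\Omega|:\ \beta\in\mathbb C^l,\ \|\beta^\top L\|=1\}.
\end{equation}

Let $\nu=(\nu_1,\dots,\nu_l)$ be a list of real numbers that is invariant under change of sign, counting repetitions. We denote by $L_\nu$ any real basis of the solutions of $\prod_j(\frac{d}{d\zeta}+i\nu_j)f=0$. It is admissible of order $l$, and can be formed from polynomials multiplied by $\cos\nu_j\zeta$ and $\sin\nu_j\zeta$.

\subsection{Frequencies of the loop}
Let $\mu_1,\dots,\mu_{2m}$ be the imaginary parts of all the eigenvalues of the real matrix
\[
H=\begin{bmatrix}A_c&B_cC_c\\-B_cC_c&-A_c\end{bmatrix}.
\]
A Schur complement gives $\det(sI-H)=(-1)^m\big(p(s)p(-s)-q(s)q(-s)\big)$. Hence, for every real $\omega$,
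\begin{equation}\label{minor}
\prod_{j=1}^{2m}|\omega-\mu_j|\le\big||p|^2-|q|^2\big|\le(|p|+|q|)\,|\chi| .
\end{equation}
Thus $\chi(i\omega)$ can be small only near the $\mu_j$. If the list $\nu$ contains the $\mu_j$, the projection error is small at the same frequencies, and the stability margin cancels from the estimates.

Stability also limits the set of frequencies at which the loop gain exceeds one.

\begin{lemma}\label{L1}
If \eqref{cl} is stable and $|q(i\omega)|>|p(i\omega)|$, then $D\min_j|\omega-\mu_j|\le3\pi m/2$.
\end{lemma}
\begin{proof}
The real zeros of $|p|^2-|q|^2$ are among the $\mu_j$, and they divide $\R$ into at most $2m+1$ intervals. On the closure of each one, the larger of $|p|$ and $|q|$ does not vanish, since $\chi(i\omega)\ne0$. According to which is larger, write
\[
\chi=p\,\big(1-qe^{-i\omega D}/p\big)\qquad\text{or}\qquad \chi=-qe^{-i\omega D}\big(1-pe^{i\omega D}/q\big).
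\]
The last factor is nonzero and has nonnegative real part, so its argument increases by at most $\pi$ on each interval. The polynomials $p$ and $q$ have at most $2m-1$ zeros together, and each zero contributes at most $\pi$ in total. The exponential contributes $-D\lambda$, where $\lambda$ is the measure of $\{\omega:|q|>|p|\}$.

By stability and the argument principle (Mikhailov's criterion), $\arg\chi(i\omega)$ increases by $m\pi$ over $\R$. Therefore $m\pi\le4m\pi-D\lambda$, that is, $D\lambda\le3\pi m$. Finally, $\omega$ is within $\lambda/2$ of an endpoint of its interval.
\end{proof}

\subsection{Two explicit choices}
Set $Z=\max\{1,\kappa/2\}\rho D$ and $c_\theta=\kappa\big(1+(\theta D)^{-1/2}\big)$. We use $L=L_\nu$ with one of the following choices.
\begin{itemize}
\item[(I)] Take any $\theta>0$, any integer $l\ge\max\{2m,\ eZ+\ln c_\theta\}$, and $\nu=(\mu_1,\dots,\mu_{2m},0,\dots,0)$.
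\item[(II)] Take an integer $k\ge1$ with $mk^{2k}\ge\rho D$, and $\theta=k^{-4mk}/D$. Let $\nu$ contain each distinct $\mu_j$ exactly $7mk$ times, so that $l\le14m^2k$.
\end{itemize}
Choice (I) allows the weight $\theta=1$ of \cite{TGC}. With $\theta=1/D$, its requirement is met by $l=\max\{2m,\lceil3\rho D\rceil+2\}$.

\section{Exact closed-loop stability test in the Lyapunov sense}\label{S4}

\subsection{Necessary and sufficient condition}
For a symmetric $P\in\R^{(m+l)\times(m+l)}$ and a scalar $\alpha$, introduce the matrices
\[
\mathcal A=\begin{bmatrix}A_c&0\\L(D)C_c&-\frac1DM\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B_c\\-L(0)\end{bmatrix},\quad \bar K=\begin{bmatrix}C_c&0\end{bmatrix},\quad
\bar Q=\begin{bmatrix}0&0\\0&Q\end{bmatrix},\quad \bar W=\begin{bmatrix}0&0\\0&W\end{bmatrix},
\]
\[
\Lambda=\begin{bmatrix}\mathcal A^\top P+P\mathcal A+\alpha\kappa^2\bar K^\top\bar K-\frac{\alpha\theta}{D}\bar Q&P\mathcal B\\ \mathcal B^\top P&-\alpha\end{bmatrix}.
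\]

\begin{theorem}\label{T1}
Consider the single-input loop \eqref{cl} and the LMI in $(P,\alpha)$
\begin{equation}\label{lmi}
\alpha>0,\qquad P+\alpha\bar W>0,\qquad\Lambda<0 .
\end{equation}
\begin{itemize}
\item[(a)] For every admissible basis and every $\theta>0$, feasibility of \eqref{lmi} implies that \eqref{cl} is exponentially stable.
\item[(b)] For each of the choices (I) and (II), \eqref{lmi} is feasible if and only if \eqref{cl} is exponentially stable.
\end{itemize}
\end{theorem}

For Legendre polynomials and $\theta=1$, $\Lambda$ is the matrix of \cite[Theorem 1]{TGC}, where $P>0$ is required. Part (a) therefore contains that theorem, and its proof follows the same lines. Part (b) is the main result. It is stated for the relaxed constraint $P+\alpha\bar W>0$.

\begin{proof}
\emph{Step 1: sufficiency.} Let $\Omega=\int_0^DLu\,d\zeta$, $\eta=(x,\Omega)$ and
\[
V=\eta^\top P\eta+\alpha\int_0^D(1+\theta\zeta)u^2d\zeta .
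\]
Integration by parts gives $\dot\eta=\mathcal A\eta+\mathcal By$, and the integral has derivative $\kappa^2U^2-y^2-\theta\|u\|^2$ for almost every $t$. Thus
\begin{align*}
V&=\eta^\top(P+\alpha\bar W)\eta+\alpha\Big(\int_0^D(1+\theta\zeta)u^2d\zeta-\Omega^\top W\Omega\Big),\\
\dot V&=\begin{bmatrix}\eta\\y\end{bmatrix}^\top\Lambda\begin{bmatrix}\eta\\y\end{bmatrix}-\alpha\theta\big(\|u\|^2-|\Omega|_Q^2\big).
\end{align*}
The two differences in parentheses are nonnegative by \eqref{bessel}. Hence $\alpha>0$ and $\Lambda<0$ give, for some $\varepsilon>0$,
\begin{equation}\label{decay}
\dot V\le-\varepsilon(|x|^2+\|u\|^2).
\end{equation}
In the same way, $P+\alpha\bar W>0$ makes $V$ equivalent to $|x|^2+\|u\|^2$. This proves (a).

\emph{Step 2: a frequency condition.} Call a complex triple $(x,\Omega,y)$ \emph{harmonic at $\omega\in\R$} if $i\omega\eta=\mathcal A\eta+\mathcal By$. With $U=C_cx$, this means
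\begin{equation}\label{harm}
(i\omega I-A_c)x=B_cy,\qquad \big(i\omega I+\tfrac1DM\big)\Omega=L(D)U-L(0)y .
\end{equation}
On such a triple, the terms containing $P$ cancel in the Hermitian form of $\Lambda$. So $\Lambda<0$ implies
\begin{equation}\label{F}
\kappa^2|U|^2<|y|^2+\theta|\Omega|_Q^2\qquad\text{for all nonzero harmonic triples.}
\end{equation}
From now on, \eqref{cl} is assumed stable. We show that \eqref{F} then implies \eqref{lmi}.

First, $(\mathcal A,\mathcal B)$ has no uncontrollable imaginary mode. Indeed, suppose that $(w^\top,\beta^\top)$ annihilates $i\omega I-\mathcal A$ and $\mathcal B$, and let $f=\beta^\top L$. Then
\[
f'=-i\omega f,\qquad w^\top(i\omega I-A_c)=f(D)C_c,\qquad w^\top B_c=f(0).
\]
It follows that $w^\top(i\omega I-A_c-e^{-i\omega D}B_cC_c)=0$. Hence $w=0$, then $f=0$, and so $\beta=0$.

We can therefore choose a real row $G$ such that $\mathcal A_G=\mathcal A+\mathcal BG$ has no imaginary eigenvalue. For such a matrix, the strict Kalman--Yakubovich--Popov lemma \cite[Theorem 1]{Ran} needs no controllability and reads as follows. Suppose that a Hermitian form $\sigma(\eta,v)$ with real coefficients is negative at $((i\omega I-\mathcal A_G)^{-1}\mathcal B,1)$ for all $\omega\in\R\cup\{\infty\}$. Then $\sigma+2\re\eta^*P(\mathcal A_G\eta+\mathcal Bv)$ is negative definite for some real symmetric $P$.

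We apply this to $\sigma=\kappa^2|U|^2-|y|^2-\theta|\Omega|_Q^2$ with $y=G\eta+v$. The hypothesis holds at finite $\omega$ by \eqref{F}, and the value at infinity is $-1$. We obtain $\Lambda<0$ with $\alpha=1$.

Now \eqref{decay} holds, and $V(t)\to0$ by stability. So $V>0$ at every nonzero initial state. Given $\eta=(x,\Omega)\neq0$, the function $u=L^\top W\Omega/(1+\theta\zeta)$ has moments $\Omega$ and gives $V=\eta^\top(P+\bar W)\eta$. Hence $P+\bar W>0$.

\emph{Step 3: consequences of a violation.} It remains to prove \eqref{F} for the choices (I) and (II). Let $L=L_\nu$, and suppose that a nonzero triple, harmonic at $\omega$, violates \eqref{F}. Then
\begin{equation}\label{viol}
|y|\le\kappa|U|,\qquad|\Omega|_Q\le\kappa|U|/\sqrt\theta .
\end{equation}
If $U=0$, then $y=0$, $\Omega=0$ and $(i\omega I-A_c-e^{-i\omega D}B_cC_c)x=0$, so the triple is zero. Thus $U\ne0$. From \eqref{harm} we get $pU=qy$, whence
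\begin{equation}\label{band}
|p|\le\kappa|q|,\qquad\chi U=q\,(y-e^{-i\omega D}U).
\end{equation}

Take any $r\ge1$ entries of the list, relabel them $\nu_1,\dots,\nu_r$, and put $\Pi_r=\prod_{j\le r}\frac D2|\omega-\nu_j|$. With $\xi=\zeta-D/2$, we approximate $e^{-i\omega\xi}$ by Newton interpolation in the frequency. Define
\[
g_1(\xi)=e^{-i\nu_1\xi},\quad g_j(\xi)=\int_0^\xi e^{-i\nu_j(\xi-s)}g_{j-1}(s)ds,\qquad b_0=1,\quad b_j=i(\nu_j-\omega)b_{j-1}.
\]
As functions of $\zeta$, the $g_j$ belong to $\F$, and $|g_j|\le|\xi|^{j-1}/(j-1)!$. The function $f(\zeta)=\sum_{j=1}^rb_{j-1}g_j(\xi)$ satisfies $f(D/2)=1$ and, by telescoping, $f'+i\omega f=-b_rg_r$. Consequently,
\[
\max_{[0,D]}|f-e^{-i\omega\xi}|\le\frac{\Pi_r}{r!},\qquad
\|f'+i\omega f\|\le\frac{2r}{\sqrt{(2r-1)D}}\,\frac{\Pi_r}{r!}\le2\sqrt{\frac rD}\,\frac{\Pi_r}{r!}.
\]
Write $f=\beta^\top L$ and multiply the second equation of \eqref{harm} by $\beta^\top$. By \eqref{dual},
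\[
|f(D)U-f(0)y|\le\|f'+i\omega f\|\,|\Omega|_Q .
\]
Together with \eqref{viol}, these estimates give
\[
|y-e^{-i\omega D}U|\le\frac{\Pi_r}{r!}\Big(1+\kappa+2\kappa\sqrt{\frac r{\theta D}}\Big)|U|\le2c_\theta\sqrt r\,\frac{\Pi_r}{r!}\,|U| .
\]
Since $\chi U\ne0$, \eqref{band} shows that $q\ne0$ and $\Pi_r>0$. Using \eqref{minor}, we eliminate $\chi$:
\begin{equation}\label{key}
\prod_{j=1}^{2m}|\omega-\mu_j|\le2c_\theta\sqrt r\,|q|\,(|p|+|q|)\,\frac{\Pi_r}{r!}.
\end{equation}
The first relation in \eqref{band} forces $|\omega|\le\|A_c\|+\kappa\|B_c\|\|C_c\|$, so that $\frac D2(|\omega|+\|A_c\|)\le Z$. Since $\|\adj Y\|\le\|Y\|^{m-1}$ for any $m\times m$ matrix $Y$, we obtain $(D/2)^m|p|\le Z^m$ and $(D/2)^m|q|\le Z^m/2$. With $r!\ge\sqrt{2\pi r}(r/e)^r$ and $3/2<\sqrt{2\pi}$, inequality \eqref{key} yields
\begin{equation}\label{key2}
\prod_{j=1}^{2m}\tfrac D2|\omega-\mu_j|<c_\theta Z^{2m}(e/r)^r\,\Pi_r .
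\end{equation}

\emph{Step 4: choice (I).} Take the whole list, so that $r=l$. Then $\Pi_l>0$ is the left-hand side of \eqref{key2} multiplied by $(D|\omega|/2)^{l-2m}\le Z^{l-2m}$. After cancellation,
\[
1<c_\theta(eZ/l)^l\le c_\theta\, e^{eZ-l}\le1,
\]
which is a contradiction.

\emph{Step 5: choice (II).} Here $\theta D\le1$, $Z=\rho D\le mk^{2k}$ and $c_\theta\le2\sqrt2\,k^{2mk}$. Let $\tau=\frac D2\min_j|\omega-\mu_j|$. If $|q|>|p|$, Lemma \ref{L1} gives $\tau\le3\pi m/4$. Otherwise $0\le|p|^2-|q|^2\le\theta D|q|^2$ by \eqref{band}, and \eqref{minor} gives $\tau^{2m}\le\theta DZ^{2m}\le m^{2m}$. In both cases $\tau\le5m/2$.

Take the $r=7mk$ copies of the $\mu_j$ nearest to $\omega$. Then $\Pi_r=\tau^r>0$, and the left-hand side of \eqref{key2} is at least $\tau^{2m}$. Since $r\ge2m$ and $5e/2<7$,
\[
1<c_\theta Z^{2m}\tau^{r-2m}\Big(\frac er\Big)^r\le c_\theta\Big(\frac{2Z}{5m}\Big)^{2m}\Big(\frac{5em}{2r}\Big)^r\le2\sqrt2\,\Big(\frac25\Big)^{2m}k^{2mk+4mk-7mk}<1 .
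\]
This contradiction completes the proof of (b).
\end{proof}

\begin{remark}
Once the controller is fixed, $\rho$ and the $\mu_j$ do not depend on the actual delay of the plant. Suppose that this delay is $D'\in(0,\bar D]$, possibly different from the design value. Write \eqref{lmi} for $D'$, with choice (I), $\theta=1/D'$ and $l=\max\{2m,\lceil3\rho\bar D\rceil+2\}$. This single list $\nu$ certifies exactly those $D'$ for which the loop is stable.
\end{remark}

\subsection{Optimality of the order}
Let $\ell(m,R)$ be the least integer with the following property. For every stable system \eqref{cl} of dimension $m$ with $\rho D\le R$, there are a $\theta>0$ and an admissible basis of order at most $\ell(m,R)$ for which \eqref{lmi} is feasible. The weight and the basis may depend on the system in any way.

\begin{theorem}\label{T2}
For every $m\ge4$ there is $R_m$ such that, for all $R\ge R_m$,
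\[
\frac{m^2}{100}\,\frac{\ln R}{\ln\ln R}\le\ell(m,R)\le8m^2\,\frac{\ln R}{\ln\ln R}.
\]
\end{theorem}
\begin{proof}
The least $k$ with $mk^{2k}\ge R$ is asymptotic to $\ln R/(2\ln\ln R)$, so choice (II) gives the upper bound. The lower bound is proved in Appendix \ref{A1}.
\end{proof}

The loops used for the lower bound are of the general form \eqref{cl}. We do not claim that they arise from the particular controller \eqref{ctrl}.

\subsection{Feasibility for the finite element predictor}
\begin{theorem}\label{T3}
Let $D>0$ and let $A+BK$ be Hurwitz. There is $N_0$ such that, for all $N\ge N_0$, the controller \eqref{ctrl} makes \eqref{cl} exponentially stable. For these $N$, \eqref{lmi} is feasible with either choice (I) or (II).
\end{theorem}
\begin{proof}
Stability is proved in Appendix \ref{A2}. Feasibility then follows from Theorem \ref{T1}.
\end{proof}

\section{Examples}\label{S5}
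Both examples are treated analytically. We take $n=1$, $A=a$, $B=D=1$ and $N=2$, so that $m=3$. The case $(a,K)=(1,-2)$ is the benchmark of \cite{VA,TGC}. Put
\[
d_0(s)=s^2+4s+6,\qquad d_a(s)=(6-2s)\int_0^1e^{a(1-\zeta)}(1-\zeta)d\zeta+(6+4s)\int_0^1e^{a(1-\zeta)}\zeta\,d\zeta .
\]
Since $(sE_d-A_d)^{-1}B_d=(6-2s,\ 6+4s)^\top/d_0(s)$, we find
\[
p=(s-a)(d_0-Kd_a),\qquad q=Ke^ad_0,\qquad\chi(0)=-6(a+K).
\]
In particular, $d_1(s)=(4e-10)s+6(e-1)$.

\subsection{Example 1. No Legendre order is exact}
\begin{proposition}
There is a point $(a_*,K_*)$, with $0\le a_*\le1$ and $a_*+K_*<0$, that is a limit of stable parameter pairs and has the following property. For each $l$, it has a neighborhood in which $\Lambda<0$, written with the first $l$ Legendre polynomials, is infeasible for every $\theta>0$.
\end{proposition}
\begin{proof}
For $a=K=0$, the zeros of $\chi$ are $0$ and $-2\pm i\sqrt2$. For $a=0$ and small $K<0$, the first one moves to $K+O(K^2)$, so the loop is stable.

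For $a=1$ and $K\to-\infty$, the function $-\chi/K$ converges locally uniformly to $\chi_\infty=(s-1)d_1+d_0e^{1-s}$. Moreover, $\chi_\infty(s+2\pi ij)/(2\pi ij)^2\to4e-10+e^{1-s}$ as the integer $j\to\infty$. This limit has zeros with $\re s>0$, because $0<4e-10<e$. Applying Hurwitz's theorem twice shows that the loop is unstable for $a=1$ and large $-K$.

Follow the segment from the stable pair to the unstable one, and let $(a_*,K_*)$ be its first point that is not stable. At this point $\chi(i\omega_*)=0$ for some real $\omega_*$, and $\omega_*\ne0$ because $\chi(0)>0$.

For $\omega\ne0$, there is a harmonic triple with $x=\adj(i\omega I-A_c)B_c/q$, $U=1$ and $y=p/q$. Since $M$ is nilpotent, its component $\Omega$ is unique and continuous in $(a,K)$. The necessary condition \eqref{F} reads
\[
\theta\,(1-|\Omega|_Q^2)<|y|^2-1 .
\]
At $(a_*,K_*,\omega_*)$ we have $|y|=1$, and $\Omega$ consists of the moments of $e^{i\omega_*(\zeta-1)}$. This function is not a polynomial, so $|\Omega|_Q<1$. Hence any feasible $\theta$ must tend to $0$ as $(a,K)\to(a_*,K_*)$.

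On the other hand, $q(0)<p(0)\le0$ at $(a_*,K_*)$. So $|y|<1$ at some fixed small $\omega\ne0$. At this frequency, the same inequality keeps $\theta$ bounded away from $0$ near $(a_*,K_*)$. The two requirements are incompatible.
\end{proof}

On this compact segment of designs, the LMIs of \cite{TGC} and \cite{BSG} therefore reject some stable loops at every fixed order. Since $\rho$ is bounded on the segment, Theorem \ref{T1} provides one order that is exact on all of it.

\subsection{Example 2. Unstable first-order plant \cite{VA}}
Let $a=1$, $-3\le K<-1$ and $\theta=1$, so that $\kappa^2=2$ and $c_\theta=2\sqrt2$. We take $\nu=(\mu_1,\dots,\mu_6,0,\dots,0)$ with $l=19$, and use \eqref{key} directly. With $w=\omega^2$, one has
\[
|q|^2\le9e^2(w^2+4w+36),\qquad(w+1)(w^2-31w)\le|p|^2\le(w+1)(w^2+37^2).
\]
By \eqref{band}, a violation of \eqref{F} requires $|\omega|\le13$, and then $|q|\le1400$ and $|p|\le2300$. Inequality \eqref{key} with $r=19$ would give
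\[
1\le4\sqrt2\cdot\sqrt{19}\cdot1400\cdot3700\cdot\frac{6.5^{13}}{2^6\cdot19!}<0.61 .
\]
So, for every gain in this range, an LMI whose matrix $\Lambda$ is $23\times23$ is feasible exactly when the loop is stable.

\section{Conclusions and future work}\label{S6}
For a single delayed input, adapting the projection basis to the spectrum of $H$ turns the sufficient test of \cite{TGC}, with relaxed positivity, into an exact one. The order is known before any optimization is run, and infeasibility proves that the controller is not stabilizing. For $m\ge4$, the worst-case growth of the order in $\rho D$ is determined up to an absolute constant.

These results concern exact arithmetic. The slope $\theta$ in choice (II) can be very small, and the conditioning of the LMI has not been studied. Other open directions are the extension to several inputs or delays and an explicit value of $N_0$ in Theorem \ref{T3}.

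\appendix
\section{Lower bound on the order}\label{A1}
Fix $m\ge4$ and $D=1$. Let $J=\lfloor m/4\rfloor$ and $d=m-2J\ge2$. Writing $m=4J+t$ with $0\le t\le3$, one checks that $J(d-1)\ge m^2/16$. Let $S\to\infty$ through multiples of $2\pi$. Implied constants depend only on $m$.

\emph{The system.} Define the even monic polynomial of degree $2m$
\[
\Gamma(\omega)=\omega^{2d}\prod_{j=1}^J\big((\omega-jS)^2-1\big)\big((\omega+jS)^2-1\big).
\]
It is nonpositive only at $0$ and on the intervals $|\omega\pm jS|\le1$, where it is $O(S^{2m-2})$. For large $S$, spectral factorization gives a real monic Hurwitz polynomial $p$ with $|p(i\omega)|^2=S^{4m}+\Gamma(\omega)$. Let $q=-S^{2m}$.

The polynomial $\tilde p(s)=S^{-2m}p(S^2s)$ satisfies $\tilde p(0)=1$ and converges to the Butterworth polynomial, the Hurwitz factor of $1+\omega^{2m}$. Take a companion realization of $-1/\tilde p$ and multiply its state and input matrices by $S^2$. This realizes $(p,q)$ with $\rho=O(S^2)$. The ratio $y_\omega=p(i\omega)/q$ satisfies
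\[
|y_\omega|^2=1+S^{-4m}\Gamma(\omega),\qquad y_\omega=-1+O(1/S)\quad\text{for }|\omega|\le JS+1 .
\]
For $t\in[0,1]$, an imaginary zero of $p-tqe^{-s}$ requires $y_\omega=te^{-i\omega}$, hence $\Gamma(\omega)\le0$. At such frequencies $\re e^{-i\omega}>0>\re y_\omega$, so there is no such zero. By continuity in $t$, the loop is stable.

Let $r=\lceil(d-1)\ln S/(3\ln\ln S)\rceil$. Suppose that $\Lambda<0$ is feasible for some $\theta>0$ and some admissible basis of order $l<Jr$. We derive a contradiction for large $S$.

If $i\omega I+M$ is singular, then $e^{-i\omega\zeta}\in\F$. Otherwise there is a harmonic triple with $U=1$ and $y=y_\omega$. In that case, \eqref{dual}, \eqref{harm} and \eqref{F} provide $f\in\F$ such that $\psi=e^{i\omega\zeta}f$ satisfies
\begin{equation}\label{psi}
\|\psi'\|=1,\qquad|e^{-i\omega}\psi(1)-y_\omega\psi(0)|^2=|\Omega|_Q^2>1-\frac{\Gamma(\omega)}{\theta S^{4m}} .
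\end{equation}

\emph{Step 1: the weight is almost constant.} Consider the frequencies $\omega=2\pi j$ with $1\le j\le\ln S$. Let $\Gamma_0=O(S^{4J}\ln^{2d}S)$ be the largest value of $\Gamma$ at these points. We claim that $\theta S^{4m}\le10\Gamma_0$.

Suppose not. Then $|\psi(1)-y_\omega\psi(0)|>\sqrt{0.9}$ at each of these frequencies for which \eqref{psi} applies. With $\psi_0=\int_0^1\psi\,d\zeta$,
\[
\psi(1)-y_\omega\psi(0)=(1-y_\omega)\psi_0+\int_0^1\big(\zeta+y_\omega(1-\zeta)\big)\psi'\,d\zeta .
\]
The integral has modulus at most $1/\sqrt3+o(1)$, so $|\psi_0|\ge1/6$. Since $\|\psi-\psi_0\|\le1$, the projection of $e^{-i\omega\zeta}$ on $\F$ has squared norm at least $|\psi_0|^2/\|\psi\|^2\ge1/37$. This bound also holds in the singular case. These exponentials are orthonormal, so the squared norms of their projections sum to at most $l$. Thus $l\ge\lfloor\ln S\rfloor/37$, which contradicts $l<Jr=o(\ln S)$ and proves the claim.

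\emph{Step 2: the basis approximates $J$ bands.} For $\omega\in[jS,jS+\frac12]$ with $1\le j\le J$, the quantity $-\Gamma(\omega)$ is at least a positive constant times $S^{2d+4J-2}$. By Step 1, the right-hand side of \eqref{psi} is then at least $\gamma^{-2}$, where $\gamma=O(S^{1-d}\ln^dS)$.

Since $|y_\omega|\le1$ and $|\psi(\zeta)-\psi(0)|\le1$, we get $2|\psi(0)|+1\ge1/\gamma$, and so $|\psi(0)|\ge1/(4\gamma)$. Hence $f_\omega=f/\psi(0)\in\F$ satisfies
\[
\max_{[0,1]}|f_\omega-e^{-i\omega\zeta}|\le4\gamma .
\]
In the singular case, take $f_\omega=e^{-i\omega\zeta}$.

\emph{Step 3: dimension count.} Take $\omega_{jk}=jS+k/(2r)$ for $1\le j\le J$ and $0\le k<r$. Since $l<Jr$, there is a relation $\sum a_{jk}f_{\omega_{jk}}=0$ with $\max|a_{jk}|=1$. With $C_k(\zeta)=\sum_ja_{jk}e^{-ijS\zeta}$, this gives
\[
\Big|\sum_{k=0}^{r-1}C_k(\zeta)e^{-ik\zeta/(2r)}\Big|\le4\gamma Jr,\qquad\zeta\in[0,1].
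\]
The $C_k$ have period $2\pi/S$. By Parseval's identity, $\max_k|C_k(\zeta_0)|\ge1$ for some $\zeta_0\in[0,2\pi/S]$.

Choose a multiple $\delta$ of $2\pi/S$ in $[1/(2r),1/r]$. The polynomial $\sum_kC_k(\zeta_0)z^k$ has modulus at most $4\gamma Jr$ at the $r$ points $z_b=e^{-i(\zeta_0+b\delta)/(2r)}$, $0\le b<r$. These points lie on the unit circle, at mutual distances at least $1/(2\pi r^2)$. By Lagrange's formula, each coefficient has modulus at most
\[
4\gamma Jr^2(4\pi r^2)^{r-1}\le S^{-(d-1)+\frac23(d-1)+o(1)} .
\]
This tends to $0$, which contradicts the choice of $\zeta_0$.

Thus $l\ge Jr\ge\frac{m^2}{48}\ln S/\ln\ln S$. Since $\rho=O(S^2)$, for each large $R$ we can choose $S$ with $\rho\le R$ and $\ln S\sim\frac12\ln R$. This gives the lower bound of Theorem \ref{T2}. \qed

\section{Stability on fine meshes}\label{A2}
Index the nodes by $0,\dots,J$, where now $J=N-1$. The matrices $E_d$ and $A_d$ are tridiagonal. The diagonal of $E_d$ is $\frac h6(2,4,\dots,4,2)$, and its adjacent entries are $h/6$. The diagonal of $A_d$ is $(-\frac12,0,\dots,0,-\frac12)$, with $\frac12$ above it and $-\frac12$ below it.

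Let $\re s\ge0$ and $(sE_d-A_d)v=bB_d$, with $b\in\{0,1\}$. Multiplying by $v^*$ gives
\[
2\re(s)\,v^*E_dv+|v_0|^2+|v_J-b|^2=b^2 .
\]
If $b=0$ and $v\neq0$, then $\re s=0$ and $v_0=0$. Since $sh/6-1/2\ne0$, the successive rows force $v=0$, a contradiction. Hence $E_d^{-1}A_d$ is Hurwitz. From now on $b=1$, so that $|v_0|\le1$ and $|v_J|\le2$.

Define the function, entire in $\lambda$,
\[
\Delta(\lambda,s)=\int_0^De^{\lambda(D-\zeta)}\big(\phi(\zeta)^\top v-e^{-s(D-\zeta)}\big)d\zeta .
\]
Then $K_1v=K\Delta(A,s)B+K(sI-A)^{-1}(I-e^{(A-sI)D})B$ outside the spectrum of $A$. The determinant formula for a rank-one perturbation, extended by continuity, gives
\[
\chi(s)=\det(sI-E_d^{-1}A_d)\big[\det(sI-A-BK)-\det(sI-A)\,K\Delta(A,s)B\big].
\]
The ratio $\det(sI-A)/\det(sI-A-BK)$ is bounded on $\re s\ge0$. It therefore suffices to show that $\Delta(A,s)\to0$ uniformly on this half-plane as $h\to0$.

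Let $T=h\sum_j'e^{\lambda(D-jh)}v_j$, where the prime means that the two end terms are halved. Write $\mathsf c=\cosh\lambda h$ and $\mathsf s=\sinh\lambda h$. Multiplying row $j$ of $(sE_d-A_d)v=B_d$ by $e^{\lambda(D-jh)}$ and summing, we obtain
\[
\Big(s\frac{2+\mathsf c}3-\frac{\mathsf s}h\Big)T+e^{\lambda D}\Big(\frac{1+\mathsf c}2-\frac{sh\,\mathsf s}6\Big)v_0+\Big(\frac{1-\mathsf c}2+\frac{sh\,\mathsf s}6\Big)v_J=1 .
\]
Fix $R_0>0$, and let $|\lambda|=R_0$ and $|s-\lambda|\ge1$. Then $(1+|s|)/|s-\lambda|$ is bounded, so $T=(1-e^{\lambda D}v_0)/(s-\lambda)+O(h^2)$, uniformly in $s$ and $\lambda$. Integrating the hat functions and using the bounds on $v_0$ and $v_J$, we also have
\[
\int_0^De^{\lambda(D-\zeta)}\phi^\top v\,d\zeta=\frac{2(\mathsf c-1)}{(\lambda h)^2}\,T+O(h^2).
\]
Consequently, with a constant that depends on $R_0$ and $D$ but not on $s$,
\begin{equation}\label{Delta}
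\Delta(\lambda,s)=\frac{e^{\lambda D}(e^{-sD}-v_0)}{s-\lambda}+O(h^2).
\end{equation}

For $R_0>\|A\|$, Cauchy's formula reads $\Delta(A,s)=\frac1{2\pi i}\oint_{|\lambda|=R_0}\Delta(\lambda,s)(\lambda I-A)^{-1}d\lambda$. With $R_0=\|A\|+1$, it gives $\Delta(A,s)=O(1/|s|+h^2)$ for $|s|\ge\|A\|+2$.

For $|s|\le R_1$, with any fixed $R_1$, take instead $R_0=1+\max\{R_1,\|A\|\}$. The integral of $\Delta(\cdot,s)$ around the circle vanishes, so \eqref{Delta} gives $e^{-sD}-v_0=O(h^2)$. Hence $\Delta(A,s)=O(h^2)$ on this set. Letting first $h\to0$ and then $R_1\to\infty$ proves the uniform convergence. \qed

\end{document}
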